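# Second-order minimax estimation in the compound mixture model: what the mixture sample is worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compound mixture model for parasite levels, one sample comes from nonmalaria individuals and another from a mixture of malaria and nonmalaria individuals. Tian, Liang and Li use the second sample to improve the empirical distribution function of the positive nonmalaria levels. We find the largest improvement that can be guaranteed over all continuous component distributions, under Cramér–von Mises loss, for fixed proportions in $(0,1)$ and comparable sample sizes. With $N$ observations in total, it is equivalent to $\{6c_*+o(1)\}\log^3N/\log^2(1-\lambda^*)$ additional positive nonmalaria observations. Here $\lambda^*$ is the malaria proportion in the positive part of the mixture, and $c_*\in(0.007,0.24)$ is a universal constant given by a variational formula. The bound is attained by an estimator, not necessarily monotone, that requires no knowledge of the parameters. The maximum multinomial likelihood estimator, completed by the empirical distribution function in its trimmed tails, guarantees at most $O(\log^{3/2}N)$ observations. For the malaria component we prove a lower bound only: uniformly over the components and an open set of proportions, the risk of the clipped plug-in estimator cannot be reduced by more than $O(N^{-2}\log^3N)$.

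**Key words:** *Contaminated sample; Cramér–von Mises loss; Deficiency; Multinomial likelihood; Second-order minimaxity.*

**AMS Subject Classifications:** *Primary* 62G05, *Secondary* 62C20, 62G20.

## 1. Introduction

Where malaria is endemic, a child who has both fever and parasites need not have clinical malaria. Parasite levels recorded in the wet season therefore mix malaria cases with noncases, and levels recorded in the dry season serve as a reference. Qin and Leung (2005) and Tian, Liang and Li (2025) describe the two independent samples by

$$X_1,\ldots,X_m\sim F_X(x)=pI(x\ge0)+(1-p)F_1(x),\qquad Y_1,\ldots,Y_n\sim(1-\lambda)F_X+\lambda F_2, \tag{1}$$

where $F_1$ and $F_2$ are cumulative distribution functions (cdfs) on $(0,\infty)$. The positive $Y$'s have cdf

$$F_{Y+}=\kappa F_1+(1-\kappa)F_2,\qquad \kappa=1-\lambda^*=\frac{(1-\lambda)(1-p)}{1-(1-\lambda)p}.$$

Throughout, $N=m+n$, $m_*=(1-p)m$ and $B=\log(1/\kappa)$.

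Earlier analyses link $F_2$ to $F_1$. Smith, Schellenberg and Hayes (1994) use logistic regression, Qin and Leung (2005) a density ratio model, and Vounatsou, Smith and Smith (1998) a monotone density ratio. Tian et al. (2025) assume no link. They point out that the empirical cdf $\tilde F_1$ of the positive $X$'s ignores the mixture sample, and they propose a maximum multinomial likelihood estimator that uses it. They prove root-$N$ rates and report gains over $\tilde F_1$ in simulations. This leaves open how much can be gained when nothing is known about $F_2$.

In this paper, we answer this question for the risk

$$R(T)=E\int\{T(x)-F_1(x)\}^2\,dF_1(x).$$

For fixed $\lambda,p\in(0,1)$ and $n/N\to\rho\in(0,1)$, we show that

$$\inf_T\ \sup_{F_1,F_2\text{ continuous}}R(T)=\frac1{6m_*}-\{c_*+o(1)\}\frac{\log^3N}{B^2m_*^2}, \tag{2}$$

where $c_*>0$ is universal. The first term is the risk of $\tilde F_1$, up to $O(N^{-2})$. Thus no fixed percentage of improvement can be guaranteed. Nevertheless, the mixture sample is worth an unbounded number of reference observations, however $F_2$ is chosen. We also show that the multinomial likelihood secures only a vanishing fraction of this amount, and that an analogous lower bound holds for $F_2$.

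Section 2 reviews the existing estimators and earlier second-order theory. Section 3 defines $c_*$, constructs the new estimator and states the results. Section 4 concludes. The proofs are in the Appendices.

## 2. Existing estimators and second-order minimaxity

### 2.1 Plug-in and multinomial likelihood estimators

Let $m_0,n_0$ count the zeros in the two samples and $m_+,n_+$ the positive values. Let $\tilde F_{Y+}$ be the empirical cdf of the positive $Y$'s. The plug-in estimators of $\kappa$ and $F_2$ are

$$\tilde\kappa=\frac{n_0m_+}{m_0n_+},\qquad \tilde F_2^*=\frac{\tilde F_{Y+}-\tilde\kappa\tilde F_1}{1-\tilde\kappa}.$$

Write $\tilde F_2^\circ$ for $\tilde F_2^*$ clipped to $[0,1]$. Any estimator is set to zero when its formula is undefined.

Let $t_1<\cdots<t_{N_+}$ be the pooled positive values. For $q\in(0,1/2)$, let $I_q=\{\lceil qN_+\rceil,\ldots,\lceil(1-q)N_+\rceil\}$, and put $J(x,y)=x\log y+(1-x)\log(1-y)$. The estimator $(\hat\lambda,\hat p,\hat F_1,\hat F_2)$ of Tian et al. (2025) maximizes

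$$|I_q|\Big\{mJ\Big(\frac{m_0}m,p\Big)+nJ\Big(\frac{n_0}n,(1-\lambda)p\Big)\Big\}+\sum_{h\in I_q}\Big\{m_+J\big(\tilde F_1(t_h),F_1(t_h)\big)+n_+J\big(\tilde F_{Y+}(t_h),F_{Y+}(t_h)\big)\Big\}. \tag{3}$$

This determines $\hat F_1$ only at $t_h$, $h\in I_q$. We take it constant on each $[t_h,t_{h+1})$, $h\in I_q$, and equal to $\tilde F_1$ elsewhere, so that trimming is not counted against it.

Criterion (3) extends the binomial likelihood of Qin et al. (2014). In an instrumental variable model, Lee et al. (2016) show that the binomial likelihood estimator is equivalent to the plug-in estimator to first order.

### 2.2 General idea of second-order minimaxity

Estimators that agree to first order can be compared by their deficiency, the number of extra observations that one needs to match the other (Hodges and Lehmann, 1970). For a single sample of size $m$ from a continuous cdf, the empirical cdf has risk $1/(6m)$. The best invariant estimator has risk $1/\{6(m+2)\}$ (Aggarwal, 1955) and is minimax (Yu, 1992). Without a second sample, therefore, only two observations can be saved uniformly.

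Larger savings are known under smoothness assumptions. Reiss (1981) obtains them for kernel estimators, and Golubev and Levit (1996) find the second-order minimax risk over smoothness classes. Model (1) supplies no smoothness. It only requires that $\kappa\,dF_1\le dF_{Y+}$.

For a finite-dimensional restricted parameter, Levit (1980) and Bickel (1981) express the second-order minimax term through a principal eigenvalue. We use their principle, together with integration by parts in the manner of Stein (1981) and Gill and Levit (1995). The new step is to apply it at every scale to the *local maxima* of the log density ratio. A cube of a logarithm also occurs in the small ball problem for the Brownian sheet (Talagrand, 1994). That is a related two-sided Gaussian problem, but we use no result about it.

## 3. Second-order minimax estimation for compound mixtures

### 3.1 The constant

For $b\ge2$, let $V_b=\{z\in\mathbb R^b:\sum z_i=0\}$. We identify functions on $V_b$ with *shift-invariant* functions on $\mathbb R^b$, that is, functions unchanged by adding a constant to all coordinates. Put

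$$U_b(z)=\max_iz_i-\frac1b\sum_{i=1}^bz_i,\qquad D_j=\partial_1+\cdots+\partial_j .$$

On shift-invariant functions, $D_0=D_b=0$. Define

$$e_b=\inf\Big\{\int_{V_b}\Big[\frac4b\sum_{j=1}^b(D_j\phi)^2+U_b\phi^2\Big]:\ \phi\in C_c^\infty(V_b),\ \int\phi^2=1\Big\}, \tag{4}$$

$$\gamma=\inf_{b\ge2}\frac{e_b}{\log b},\qquad c_*=\frac4{27}\gamma^3 .$$

Let $\bar D=b^{-1}\sum_{j=1}^bD_j$, and define $e_b^\circ$ by (4) with $D_j^\circ=D_j-\bar D$ in place of $D_j$. Let $-a_0=-1.0187\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$.

**Proposition 1.**

(a) *We have $e_b^\circ>0$ and $e_b\le e_b^\circ+2$. Further, $e_2=2^{-1/3}a_0$ and $e_2^\circ=2^{-2/3}a_0$.*

(b) *Let $b,k\ge2$, $d=kb$ and $0<\mathsf e<(1-1/k)^{1/3}e_b^\circ$. There are smooth shift-invariant functions $g_1,\ldots,g_d$ on $\mathbb R^d$, bounded together with their first two derivatives, such that*

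$$\sum_{i=1}^dg_i=0,\qquad\partial_ig_i=0\ \text{ for each } i,\qquad \Gamma:=\frac1d\sum_{i=1}^d(2D_ig_i-g_i^2)\ge\mathsf e-U_d. \tag{5}$$

### 3.2 A multiscale estimator

Fix $(b,k,\mathsf e)$ as in Proposition 1(b), and fix $\eta\in(0,1)$. Let $L=\lfloor(1-\eta)\log_dN\rfloor$ and $K=d^L$.

Cut $(0,\infty)$ into $K$ intervals at the positive $Y$'s of ranks $\lfloor jn_+/K\rfloor$, $1\le j<K$. Regard these intervals as the leaves of a $d$-ary tree of depth $L$. The letter $I$ denotes an internal node, and $I_1,\ldots,I_d$ are its children from left to right. The letter $I'$ denotes any node, possibly a leaf.

Let $W_j$ be the number of $X$'s in leaf $j$. With $\nu=(m_+/K)^{1/2}$ and $r=L^2$, put

$$\mu_j=\frac{W_j+\nu}{m_++K\nu},\qquad\ell_j=\log(K\mu_j),\qquad M_{I'}=\frac1r\log\sum_{j\subset I'}\exp(r\ell_j),\qquad w_{I,i}=\frac{\mu(I_i)}{\mu(I)},$$

where $\mu(I')=\sum_{j\subset I'}\mu_j$. Thus $M_{I'}$ is a smoothed maximum over $I'$ of an estimate of $\log(dF_1/dF_{Y+})$. With $s=2\mathsf eL/\{3\log(1/\tilde\kappa)\}$, let

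$$H_{I,i}=s\,g_i(sM_{I_1},\ldots,sM_{I_d}),\qquad\bar H_I=\sum_iw_{I,i}H_{I,i},\qquad\Psi_j=\sum_{(I,i):\,j\subset I_i}(H_{I,i}-\bar H_I).$$

The estimator is

$$\check F_1(x)=\tilde F_1(x)-\Psi_j/m_+\quad\text{for $x$ in leaf $j$}, \tag{6}$$

clipped to $[0,1]$. It need not be monotone.

### 3.3 Asymptotic properties

We use the conditions of Tian et al. (2025), with A2 stated as a limit.

- **A1.** $\lambda$ and $p$ are fixed in $(0,1)$.
- **A2.** $n/N\to\rho\in(0,1)$.
- **A3.** $F_1$ and $F_2$ are absolutely continuous and strictly increasing on a common support.

**Theorem 1.** *Suppose A1 and A2 hold.*

(a) *Every sequence of estimators $T$, even one that uses $(\lambda,p)$, satisfies*

$$\sup_{(F_1,F_2)\text{ satisfying A3}}R(T)\ge\frac1{6m_*}-\{c_*+o(1)\}\frac{\log^3N}{B^2m_*^2}.$$

(b) *There is a choice of $(b,k,\mathsf e,\eta)$, varying slowly with $N$ and not depending on $(\lambda,p,F_1,F_2)$, for which*

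$$\sup_{F_1,F_2\text{ continuous}}R(\check F_1)\le\frac1{6m_*}-\{c_*+o(1)\}\frac{\log^3N}{B^2m_*^2}.$$

(c) *The constant satisfies*

$$0.007<\frac{a_0^3}{432\log^32}\le c_*\le\frac{2a_0^3}{27\log^32}<0.24 .$$

We make three comments. First, (a) and (b) give (2), so the deficiency of $\tilde F_1$ relative to the minimax estimator is $\{6c_*+o(1)\}B^{-2}\log^3N$.

Second, the exponent has a simple explanation. As an interval shrinks around a typical point, the maximum of the log density ratio over it decreases, on average by at most $B$ in total. There are $L\asymp\log N$ scales, so at most scales neighbouring maxima differ by $O(B/L)$. A restriction of that width saves about $(L/B)^2$ observations, and the savings add over scales.

Third, the proof of (a) keeps $F_{Y+}$ uniform, so knowing $F_{Y+}$ exactly would not improve the constant. The same proofs, with leaves of equal length, solve a one-sample problem. For $m$ observations from a density on $(0,1)$ known only to be at most $\exp(B)$, with $B>0$ fixed, the minimax risk is $1/(6m)-\{c_*+o(1)\}B^{-2}m^{-2}\log^3m$.

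The next result shows that the multinomial likelihood does not attain (2).

**Theorem 2.** *Suppose A1 and A2 hold, and let $\hat F_1$ be as in Section 2.1. For some constant $C$ and all large $N$,*

$$\sup_{(F_1,F_2)\text{ satisfying A3}}R(\hat F_1)\ge\frac1{6m_*}-C\,\frac{\log^{3/2}N}{N^2}.$$

For the malaria component we measure error in the same norm, $R_2(T)=E\int(T-F_2)^2dF_1$.

**Theorem 3.** *Suppose A2 holds, and let $\mathcal O\subset(0,1)^2$ be open and nonempty. For some constant $C$, all large $N$ and every estimator $T$, there are $(\lambda,p)\in\mathcal O$ and $(F_1,F_2)$ satisfying A3 at which*

$$R_2(T)\ge R_2(\tilde F_2^\circ)-C\,\frac{\log^3N}{N^2}.$$

## 4. Conclusion

Under A1 and A2, we have determined the second term of the minimax Cramér–von Mises risk for the nonmalaria cdf. The results are asymptotic and concern the worst case. They do not exclude larger gains at particular pairs $(F_1,F_2)$, such as those simulated by Tian et al. (2025).

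We have not found a closed form for $c_*$, nor shown that a monotone estimator attains it. We have also not shown that the order in Theorem 3 is attained.

## Appendix A: Proof of Proposition 1

We use the following standard fact. If $U\ge0$ is Lipschitz and tends to infinity, then the infimum of the quadratic form of $-\Delta+U$ is an eigenvalue with a strictly positive eigenfunction (Reed and Simon, 1978, Theorems XIII.47 and XIII.67). The eigenfunction is $C^2$ by elliptic regularity.

The directions $D_j^\circ$ span $V_b$, because $D_j^\circ-D_{j-1}^\circ=\partial_j$. After a linear change of variables, the fact gives a $C^2$ function $\phi_0>0$ with

$$-\frac4b\sum_j(D_j^\circ)^2\phi_0+U_b\phi_0=e_b^\circ\phi_0. \tag{7}$$

In particular, $e_b^\circ>0$.

We start with Part (a). Let $Z$ have density $\phi^2$, with $\phi$ admissible in (4). Let $t$ be an independent standard normal variable, and let $v_i=(b-i+1)/b$, so that $v$ is the direction of $\bar D$. Let $\psi^2$ be the density of $Z+tv$ modulo constants.

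Convolution does not increase the Fisher information in any direction. Hence $\int(D_j^\circ\psi)^2\le\int(D_j^\circ\phi)^2$ and $4\int(\bar D\psi)^2\le1$. Moreover,

$$\frac1b\sum_j(D_j\psi)^2=\frac1b\sum_j(D_j^\circ\psi)^2+(\bar D\psi)^2,\qquad U_b(Z+tv)\le U_b(Z)+|t|/2 .$$

Truncating and mollifying $\psi$ gives $e_b\le e_b^\circ+2$.

For $b=2$, put $y=z_1-z_2$. The operators defining $e_2$ and $e_2^\circ$ are $-2\partial_y^2+|y|/2$ and $-\partial_y^2+|y|/2$. The operator $-\partial_y^2+|y|$ has the positive eigenfunction $\mathrm{Ai}(|y|-a_0)$ with eigenvalue $a_0$. Rescaling gives the stated values.

Next we consider Part (b). Let $h_j^0=-2D_j^\circ\log\phi_0$. Then $\sum_jh_j^0=0$, so $\sum_jD_jh_j^0=\sum_jD_j^\circ h_j^0$. By (7),

$$\frac1b\sum_j\{2D_jh_j^0-(h_j^0)^2\}=e_b^\circ-U_b .$$

Let $\vartheta$ be smooth on $V_b$, equal to $0$ for $|z|\le1$ and to $\pi/2$ for $|z|\ge2$. Put $\vartheta_R=\vartheta(\cdot/R)$, $\chi=\cos^2\vartheta_R$ and $h_j=\chi h_j^0$. Completing a square gives

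$$2(D_j\chi)h_j^0+\chi(1-\chi)(h_j^0)^2\ge-4(D_j\vartheta_R)^2 .$$

Therefore

$$\frac1b\sum_j(2D_jh_j-h_j^2)+U_b\ge\chi e_b^\circ+(1-\chi)U_b-O(R^{-2}).$$

For large $R$, we have $U_b\ge e_b^\circ$ wherever $\chi<1$. Let $\alpha=(1-1/k)^{-1/3}$, so that $\alpha\mathsf e<e_b^\circ$. Taking $R$ large and mollifying, we obtain $h_j\in C_c^\infty(V_b)$ with

$$\sum_jh_j=0,\qquad\frac1b\sum_j(2D_jh_j-h_j^2)\ge\alpha\mathsf e-U_b. \tag{8}$$

It remains to arrange that $\partial_ig_i=0$. For $o\in\{1,\ldots,k\}$, call the indices $o,o+k,\ldots,o+(b-1)k$ *selected*, and let $z^{(o)}\in\mathbb R^b$ be the corresponding subvector of $z\in\mathbb R^d$. If $i$ is selected, put $g_i^{(o)}=0$. Otherwise put $g_i^{(o)}(z)=\alpha h_j(\alpha z^{(o)})$, where $j$ is the number of selected indices below $i$ and $h_0=h_b$.

Each of $h_1,\ldots,h_b$ is used exactly $k-1$ times, so the first two properties in (5) hold. For unselected $i$, we have $D_ig_i^{(o)}=\alpha^2(D_jh_j)(\alpha z^{(o)})$. Since $(1-1/k)\alpha^3=1$, (8) gives

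$$\frac1d\sum_i\{2D_ig_i^{(o)}-(g_i^{(o)})^2\}\ge\mathsf e-U_b(z^{(o)}).$$

Let $g_i=k^{-1}\sum_og_i^{(o)}$. The left side is concave in the vector field, and $k^{-1}\sum_oU_b(z^{(o)})\le U_d(z)$. This proves (5). ∎

## Appendix B: Proof of Theorem 1

### Technical preparation

Clipping to $[0,1]$ never increases the loss. Hence events of probability $O(N^{-2})$ are negligible. Let

$$\mathcal E=\{|m_+-Em_+|\le N^{2/3},\ |n_+-En_+|\le N^{2/3}\}.$$

By Hoeffding's inequality, $\mathcal E^c$ is negligible. On $\mathcal E$, $m_+\sim m_*$ and $\tilde\kappa=\kappa+O(N^{-1/3})$. Given $m_+\ge1$, the risk of $\tilde F_1$ is $1/(6m_+)$. Expanding about $m_*$ gives

$$E\{I(\mathcal E)/(6m_+)\}=1/(6m_*)+O(N^{-2}).$$

The law of $(m_+,n_+)$ does not involve $(F_1,F_2)$. We may therefore work conditionally on values of $(m_+,n_+)$ in $\mathcal E$.

We now construct a prior. Fix $b\ge2$ and $\epsilon>0$. Choose $\phi=\omega^2$, with $\omega\in C_c^\infty(V_b)$ and $\int\phi^2=1$, such that

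$$Q=\frac4b\sum_j\int(D_j\phi)^2\quad\text{and}\quad A=\int U_b\phi^2\quad\text{satisfy}\quad Q+A\le e_b+\epsilon .$$

This is possible because any $\phi$ in (4) can be replaced by a multiple of $(\phi^2+\delta^2)^{1/2}\chi^2$, where $\chi$ is a smooth cutoff equal to one on its support and $\delta$ is small. By the arithmetic–geometric mean inequality,

$$QA^2\le\tfrac4{27}(e_b+\epsilon)^3. \tag{9}$$

Under the density $\phi^2$, the scores $\sigma_j=D_j\log\phi^2=4D_j\omega/\omega$ have mean zero and finite fourth moments, and $b^{-1}\sum_jE\sigma_j^2=Q$.

For the prior, let $L=\lceil\log_bN\rceil$ and $K=b^L$. Use the $b$-ary tree whose leaves are the $K$ equal subintervals of $(0,1]$, and let $|I|$ be the length of $I$. Attach independent vectors $\zeta_I$ with density $\phi^2$ to the internal nodes. For $B_1>0$ and $\tau=B_1/(LA)$, put

$$u(x)=\tau\sum_{(I,i):\,x\in I_i}\Big(\zeta_{I,i}-\max_{i'}\zeta_{I,i'}\Big),\qquad f=\frac{\exp u}{\int_0^1\exp u}.$$

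Let $F_1$ have density $f$. Define

$$\|Z\|^2=E\int_0^1Z(x)^2f(x)\,dx,\qquad T_0(x)=\frac{E\{f(x)F_1(x)\mid\text{data}\}}{E\{f(x)\mid\text{data}\}},$$

where $E$ includes the prior. For every estimator $T$,

$$\|T-F_1\|^2=\|T_0-F_1\|^2+\|T-T_0\|^2. \tag{10}$$

**Lemma 1.**

(a) *We have $|\log f|\le CB_1$, where $C$ depends only on $\phi$. For each $B_2>B_1$, there is $c>0$ such that $P\{\sup f>\exp(B_2)\}\le\exp(-cL^2)$.*

(b) *Conditionally on $m_+$, uniformly for $m_+/N$ bounded away from zero,*

$$\|\tilde F_1-T_0\|^2\le\{1+o(1)\}\frac{QA^2L^3}{B_1^2m_+^2}.$$

*The same bound holds if the weight $f(x)$ is replaced by $1$ in both $\|\cdot\|$ and $T_0$.*

*Proof.* We start with Part (a). The $\zeta_I$ are bounded, so $-CB_1\le u\le0$, which gives the first claim. By Jensen's inequality,

$$\log\sup f\le-\int_0^1u=\tau\sum_I|I|\,U_b(\zeta_I).$$

The right side has mean $\tau LA=B_1$. Since $\sum_I|I|^2\le2$ and $\tau\asymp1/L$, Hoeffding's inequality gives the second claim.

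We prove Part (b) in three steps.

*Step 1: the prior density.* Regard $u$ as an element of $\mathbb R^K$ modulo constants, and put $z_I(u)=(\max_{I_1}u,\ldots,\max_{I_b}u)$. By construction, $z_I(u)=\tau\zeta_I$ modulo constants.

The map $y\mapsto(\max_iy_i,\,y-\bar y\mathbf 1)$ from $\mathbb R^b$ to $\mathbb R\times V_b$ is a linear bijection followed by a shear. It therefore multiplies Lebesgue measure by a constant. Applying it at each node, from the leaves upwards, shows that $u$ has density

$$\varpi(u)\propto\prod_I\phi^2\{z_I(u)/\tau\}$$

on $V_K$. This density is Lipschitz and has compact support.

*Step 2: the prior information.* On $V_K$, the direction $D_l$ raises $u$ on the first $l$ leaves. Almost surely, each node has a unique maximizing leaf. Let $j(I,l)$ be the number of children of $I$ whose maximizing leaf has index at most $l$. Then

$$D_l\log\varpi=\tau^{-1}\sum_I\sigma_{j(I,l)}(\zeta_I).$$

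Since $\sigma_0=\sigma_b=0$, only the $L$ ancestors of leaf $l$ contribute. The index $j(I,l)$ depends only on the vectors strictly below $I$. Hence the summands, ordered from the leaf to the root, are martingale differences. Burkholder's inequality gives $E(D_l\log\varpi)^4=O(L^2\tau^{-4})=O(L^6)$.

For $1\le j<b$, the number of $l$ with $j(I,l)=j$ is the difference between the indices of the maximizing leaves of $I_{j+1}$ and $I_j$. The two subtrees have the same law, so this number has mean $K|I|/b$. Consequently,

$$\frac1K\sum_{l=1}^KE(D_l\log\varpi)^2=\tau^{-2}\sum_I|I|\,Q=\frac{QA^2L^3}{B_1^2}. \tag{11}$$

For $x=(l-1+t)/K$ with $0<t\le1$, let $D^x=(1-t)D_{l-1}+tD_l$. By convexity, $E\int(D^x\log\varpi)^2dx$ is at most (11), and $E\int(D^x\log\varpi)^4dx=O(L^6)$.

If $x$ is uniform and independent of the prior, then $u(x)$ is a sum of $L$ independent terms of size $O(1/L)$. Its variance is $O(1/L)$. Since $u$ is bounded, it follows that $E\int(f-1)^2dx=O(1/L)$. The Cauchy–Schwarz inequality now gives

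$$\|D^x\log\varpi\|^2\le QA^2L^3/B_1^2+O(L^{5/2}). \tag{12}$$

*Step 3: integration by parts.* Let $\bar F$ interpolate $\tilde F_1$ linearly between the endpoints of the leaves. Direct differentiation gives

$$D^x\sum_{X_i>0}\log f(X_i)=m_+\{\bar F(x)-F_1(x)\},\qquad|D^x\log f(x)|\le1.$$

The integral of $D^x\{\varpi\,f(x)\prod_{X_i>0}f(X_i)\}$ over $V_K$ is zero. Thus $m_+\{T_0(x)-\bar F(x)\}$ is the $f(x)$-weighted posterior mean of $D^x\log\varpi+D^x\log f(x)$. By Jensen's inequality,

$$m_+\|\bar F-T_0\|\le\|D^x\log\varpi\|+1 .$$

Finally, $f$ is constant on each leaf, so $E[\{\tilde F_1(x)-\bar F(x)\}^2\mid f]\le\sup f/(4Km_+)=O(N^{-2})$. Together with (12), this proves the bound. For weight $1$, omit the factor $f(x)$ throughout. ∎

### Proof of Theorem 1(a)

Take $0<B_1<B_2<B$. Draw $F_1$ from the prior, and let the positive $Y$'s be uniform on $(0,1]$. If $\sup f\le\exp(B_2)$, then

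$$F_2(x)=\{x-\kappa F_1(x)\}/(1-\kappa)$$

has a positive density on $(0,1]$. The data then follow (1), and A3 holds. The complementary event is negligible by Lemma 1(a).

Applying (10) to $T$ and to $\tilde F_1$ gives

$$\|T-F_1\|^2=\frac1{6m_+}-\|\tilde F_1-T_0\|^2+\|T-T_0\|^2. \tag{13}$$

By Lemma 1(b) and (9), this is at least

$$\frac1{6m_+}-\{1+o(1)\}\frac4{27}\Big(\frac{e_b+\epsilon}{\log b}\Big)^3\frac{\log^3N}{B_1^2m_+^2}.$$

The prior does not depend on the counts, so we may average over them. Let $\epsilon\downarrow0$ and $B_1\uparrow B$, and take the infimum over $b$. ∎

### Proof of Theorem 1(b) and (c)

We return to the notation of Section 3.2, with $(b,k,\mathsf e,\eta)$ fixed at first. Now $|I'|$ denotes the fraction of the leaves that lie in $I'$. On $\mathcal E$, $s\sim2\mathsf eL/(3B)$. All estimates are uniform over continuous $(F_1,F_2)$ and over $(\lambda,p)$ in compact subsets of $(0,1)^2$.

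The plan is to express the gain in risk through derivatives of $\Psi$, apply (5) at each node, and sum over the tree.

*Step 1: the leaves.* Let $\theta_j$ be the $F_1$-mass of leaf $j$. The $F_{Y+}$-mass of a leaf is a sum of at most $n_+/K+2$ uniform spacings, and $K\le N^{1-\eta}$. Chernoff's bound and $\kappa\,dF_1\le dF_{Y+}$ show that, outside a negligible event,

$$\max_jK\theta_j\le\exp(B)(1+N^{-\eta/4}).$$

Condition on such a $Y$-sample. Bernstein's inequality for the $W_j$ and the bound $\ell_j\le\log K$ give

$$E\max_j\ell_j\le B+o(1). \tag{14}$$

We also have

$$E\sum_j|\mu_j-\theta_j|\le(K/m_+)^{1/2}+2K\nu/m_+=3/\nu=O(N^{-\eta/2}). \tag{15}$$

Let $\varepsilon_I=\sum_i|w_{I,i}-1/d|$. Pinsker's inequality and the chain rule for relative entropy give

$$\sum_I\mu(I)\varepsilon_I^2\le2\sum_j\mu_j\ell_j\le2\max_j\ell_j .$$

Since $\sum_I\mu(I)=L$, the Cauchy–Schwarz inequality and (14) yield

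$$E\sum_I\mu(I)\varepsilon_I=O(L^{1/2}). \tag{16}$$

*Step 2: a risk identity.* Let $\nabla_l\Psi_j$ be $\Psi_j$ minus its value after $W_l$ is reduced by one, with $s$ and $\nu$ held fixed. The value of $\Psi_j$ computed without a positive observation $X_i$ is independent of $X_i$. Hence, for $x$ in leaf $j$,

$$m_+E[\Psi_j\{\tilde F_1(x)-F_1(x)\}]=E\sum_{X_i>0}\{I(X_i\le x)-F_1(x)\}\nabla_{l(i)}\Psi_j,$$

where $l(i)$ is the leaf containing $X_i$.

Integrate this with respect to $F_1$, and condition on the indices $l(i)$. Put $a_{jl}=I(l<j)+\frac12I(l=j)$ and $\bar a_j=\sum_la_{jl}\theta_l$. Since $F_1$ is continuous, the conditional risk of (6) before clipping is $1/(6m_+)-\mathcal G/m_+^2$, where

$$\mathcal G=E\sum_j\theta_j\Big\{2\sum_l(a_{jl}-\bar a_j)W_l\nabla_l\Psi_j-\Psi_j^2\Big\}. \tag{17}$$

*Step 3: from differences to derivatives.* Regard $\Psi_j$ as a shift-invariant function of $\ell\in\mathbb R^K$, and write $\partial_l=\partial/\partial\ell_l$. For a leaf $l\subset I'$, put

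$$\pi_{I',l}=\frac{\exp(r\ell_l)}{\sum_{j\subset I'}\exp(r\ell_j)}+\frac{\exp(\ell_l)}{\sum_{j\subset I'}\exp(\ell_j)},$$

and put $\pi_{I',l}=0$ otherwise. Let $P_{jl}=\sum_{I\supset j}\sum_i\pi_{I_i,l}$, so that $\sum_lP_{jl}=2dL$. By the chain rule,

$$|\Psi_j|\le CL^2,\qquad|\partial_l\Psi_j|\le CL^2P_{jl},\qquad|\partial_l^2\Psi_j|\le CL^4P_{jl}. \tag{18}$$

Modulo a common shift, reducing $W_l$ by one lowers $\ell_l$ by $-\log\{1-(W_l+\nu)^{-1}\}$. Along this path $P_{jl}$ does not increase. With $\beta_l=\nu/(W_l+\nu)$, Taylor's formula therefore gives

$$\sum_l|W_l\nabla_l\Psi_j-(1-\beta_l)\partial_l\Psi_j|=O(L^5/\nu)=o(1).$$

We make this replacement in (17). By (15) and (18), replacing the outer weights $\theta_j$ by $\mu_j$ then costs a further $o(1)$.

To remove $\beta_l$, let $q_{I'}=\sum_l\pi_{I',l}\beta_l\le2$. For $y_l=W_l+\nu$, Chebyshev's sum inequality gives $\sum y_l^{r-1}\sum y_l\le K|I'|\sum y_l^r$, with sums over $l\subset I'$. Hence $\mu(I')q_{I'}\le2|I'|/\nu$. Since $1\le dw_{I,i}+d\varepsilon_I$,

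$$\mu(I)q_{I_i}\le2d|I_i|/\nu+2d\mu(I)\varepsilon_I .$$

It follows from (16) and (18) that $E\sum_j\mu_j\sum_l\beta_l|\partial_l\Psi_j|=O(L^{5/2})$.

Shift invariance gives $\sum_l\partial_l\Psi_j=0$, which removes $\bar a_j$. With $\mathcal D_j=\sum_la_{jl}\partial_l$, we conclude that

$$\mathcal G=E\sum_j\mu_j(2\mathcal D_j\Psi_j-\Psi_j^2)+O(L^{5/2}). \tag{19}$$

*Step 4: the contribution of a node.* Write $z^I=(sM_{I_1},\ldots,sM_{I_d})$, and let $j\subset I_i$. Then $\mathcal D_jM_{I_{i'}}$ equals $1$ for $i'<i$, equals $0$ for $i'>i$, and lies in $[0,1]$ for $i'=i$. Because $\partial_ig_i=0$,

$$\mathcal D_jH_{I,i}=s^2(D_ig_i)(z^I).$$

Because $\sum_ig_i=0$, we have $\bar H_I=\sum_i(w_{I,i}-1/d)H_{I,i}$. Thus $\mathcal D_j\bar H_I=O(s+s^2\varepsilon_I)$.

Under the weights $\mu_j$, the terms of $\Psi_j$ are martingale differences along the tree. Hence

$$\sum_j\mu_j\Psi_j^2=\sum_I\mu(I)\sum_iw_{I,i}(H_{I,i}-\bar H_I)^2\le s^2\sum_I\mu(I)\Big\{\frac1d\sum_ig_i^2(z^I)+O(\varepsilon_I)\Big\}.$$

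Substituting into (19) and using (16), we obtain

$$\mathcal G\ge s^2E\sum_I\mu(I)\Gamma(z^I)-O(L^{5/2}). \tag{20}$$

*Step 5: summation.* Since $\Gamma$ is bounded, (5) implies $\Gamma\ge\mathsf e-\min(U_d,C_0)$ for some constant $C_0$. Moreover,

$$\min\{U_d(z),C_0\}\le\frac1d\sum_i\min(\max z-z_i,\,dC_0)\le\sum_iw_{I,i}(\max z-z_i)+dC_0\varepsilon_I .$$

For $z=z^I$, we have $\max z-z_i\le s(M_I-M_{I_i})$. These differences telescope:

$$\sum_I\sum_i\mu(I_i)(M_I-M_{I_i})=M_{\rm root}-\sum_j\mu_j\ell_j\le\max_j\ell_j+\frac{\log K}r .$$

Here we used that $\sum_j\mu_j\ell_j$ is a relative entropy and so is nonnegative. Combining this with (14), (16) and (20) gives

$$\mathcal G\ge s^2\mathsf eL-s^3\{B+o(1)\}-O(L^{5/2})=\{1+o(1)\}\frac4{27}\Big\{\frac{(1-\eta)\mathsf e}{\log(kb)}\Big\}^3\frac{\log^3N}{B^2}. \tag{21}$$

By Proposition 1(a), $e_b^\circ\ge\gamma\log b-2$. Let $b\to\infty$ and $k\to\infty$ with $\log k=o(\log b)$, and let $\eta\to0$. We obtain a sequence of tuples along which $(1-\eta)\mathsf e/\log(kb)$ has lower limit at least $\gamma$.

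Choose increasing integers $N_i$ such that, for $N\ge N_i$, the $i$th tuple attains its constant in (21) to within $1/i$ in the unconditional risk, uniformly over $(\lambda,p)\in[1/i,1-1/i]^2$. Use that tuple for $N_i\le N<N_{i+1}$. This proves (b).

For (c), the definition of $\gamma$ gives $\gamma\le e_2/\log2$. Comparing Part (a) with (21) at $b=k=2$ gives

$$\gamma\ge\frac{2^{-1/3}e_2^\circ}{\log4}=\frac{a_0}{4\log2}.$$

The bounds on $c_*=4\gamma^3/27$ follow. ∎

## Appendix C: Proofs of Theorems 2 and 3

### Technical preparation

**Lemma 2.** *Suppose $m_0,m_+,n_0,n_+>0$ and $\tilde\kappa\le\kappa_1<1$. Let $Z=\tilde F_{Y+}-\kappa_1\tilde F_1$ and*

$$\Delta(x)=\max\Big[\sup_{t\le x}\{Z(t)-Z(x)\},\ \sup_{t\ge x}\{Z(x)-Z(t)\}\Big].$$

*Then $|\hat F_1(x)-\tilde F_1(x)|\le(n_+/m_+)\Delta(x)$ for all $x$.*

*Proof.* Let $\hat\kappa$ be the value of $\kappa$ at $(\hat\lambda,\hat p)$. The first part of (3) has a unique maximizer, at which $\kappa=\tilde\kappa$. The set of feasible pairs $(F_1,F_{Y+})$ grows as $\kappa$ decreases. Hence $\hat\kappa\le\tilde\kappa$. If $\hat\kappa=0$, then $\hat F_1=\tilde F_1$, so assume $\hat\kappa>0$.

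Put $t_0=0$, $x_h=\tilde F_1(t_h)$, $y_h=\tilde F_{Y+}(t_h)$ and $z_h=y_h-\hat\kappa x_h$. Write $F_1(t_h)=\varphi_h$ and $F_{Y+}(t_h)=\psi_h=\hat\kappa\varphi_h+c_h$. Maximize the second part of (3) over nondecreasing $c_h\in[0,1-\hat\kappa]$ and *arbitrary* $\varphi_h\in[0,1]$. The maximizer is unique by strict concavity. We first show that its $\varphi_h$ are nondecreasing.

At the maximizer, $(\varphi_h-x_h)(\psi_h-y_h)\le0$, since otherwise moving $\varphi_h$ towards $x_h$ improves both terms. Therefore the two summands in

$$c_h-z_h=(\psi_h-y_h)+\hat\kappa(x_h-\varphi_h) \tag{22}$$

do not have opposite signs. If $c_h$ can be increased feasibly, then $c_h\ge z_h$. Otherwise, increasing $c_h$ with either $\varphi_h$ or $\psi_h$ held fixed would improve the objective. Likewise, $c_h\le z_h$ if $c_h$ can be decreased.

If $c_h<c_{h+1}$, these facts give $\varphi_h\le x_h\le x_{h+1}\le\varphi_{h+1}$. If $c_h=c_{h+1}$, consider the derivative of the $h$th term in $\varphi$,

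$$\frac{m_+(x_h-\varphi)}{\varphi(1-\varphi)}+\frac{\hat\kappa n_+(y_h-\psi)}{\psi(1-\psi)},\qquad\psi=\hat\kappa\varphi+c_h . \tag{23}$$

It does not decrease when $h$ is replaced by $h+1$, so again $\varphi_h\le\varphi_{h+1}$. Hence $\varphi_h=\hat F_1(t_h)$.

If $c_h>0$, the first member of the constant block containing $c_h$ can be decreased. If $c_h<1-\hat\kappa$, its last member can be increased. Since $z_0=0$ and $z_{N_+}=1-\hat\kappa$, in all cases

$$\min_{j\ge h}z_j\le c_h\le\max_{j\le h}z_j .$$

As $\hat\kappa\le\kappa_1$, this gives $|c_h-z_h|\le\Delta(t_h)$.

If $\varphi_h\in\{0,1\}$, finiteness of the objective forces $\varphi_h=x_h$. Otherwise (23) vanishes at $\varphi_h$. Concavity of $t(1-t)$ gives $\psi_h(1-\psi_h)\ge\hat\kappa\varphi_h(1-\varphi_h)$. Using (22), we obtain

$$m_+|\varphi_h-x_h|\le n_+|\psi_h-y_h|\le n_+|c_h-z_h|\le n_+\Delta(t_h).$$

Both sides of the claimed inequality are constant on $[t_h,t_{h+1})$, which completes the proof. ∎

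### Proof of Theorem 2

Use the prior from the proof of Theorem 1(a), and fix $\kappa<\kappa_1<\exp(-B_2)$. On $\mathcal E$, Lemma 2 applies for large $N$. Condition on an $f$ with $\sup f\le\exp(B_2)$, and put $\delta=1-\kappa_1\exp(B_2)>0$.

Let $j\ge1$ satisfy $x+(j-1)/N\le1$. For $t-x\in[(j-1)/N,j/N]$,

$$N\{Z(x)-Z(t)\}\le N\kappa_1\{\tilde F_1(x+j/N)-\tilde F_1(x)\}-N\{\tilde F_{Y+}(x+(j-1)/N)-\tilde F_{Y+}(x)\}.$$

The right side is a sum of independent, uniformly bounded variables. Its mean is at most $1-\delta j$ and its variance is $O(j)$. By Bernstein's inequality, it exceeds $1+v$ with probability at most $\exp\{-c(v+j)\}$ for all $v\ge0$.

Sum over $j$, and argue symmetrically for $t\le x$. This gives $E\Delta(x)^2=O(N^{-2})$ uniformly in $x$. By Lemmas 1(a) and 2, $\|\hat F_1-\tilde F_1\|=O(N^{-1})$. Now (13) and Lemma 1(b) give

$$\frac1{6m_+}-\|\hat F_1-F_1\|^2\le2\|\tilde F_1-T_0\|\,\|\hat F_1-\tilde F_1\|=O(N^{-2}\log^{3/2}N).$$

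Averaging over the counts completes the proof. ∎

### Proof of Theorem 3

Put $p_Y=(1-\lambda)p$. Give $(p,p_Y)$ a smooth prior density $\pi$ with finite Fisher information. Take its support in the interior of a closed ball $\mathcal B$ that lies in the image of $\mathcal O$.

Independently, draw $F_1$ and $F_{Y+}$ as two independent copies of the prior in Appendix B. By Lemma 1(a), we can take $B_1$ so small that $\kappa\,dF_1/dF_{Y+}<1$ always. With $\xi=\kappa/(1-\kappa)$, the function $F_2=(1+\xi)F_{Y+}-\xi F_1$ is then a cdf, and A3 holds.

Both the prior and the likelihood factorize over $(p,p_Y)$, $F_1$ and $F_{Y+}$. The Bayes estimator for $R_2$ is therefore

$$T_2=(1+\xi_0)G_0-\xi_0T_0,$$

where $\xi_0$ and $G_0$ are the posterior means of $\xi$ and $F_{Y+}$. Similarly, $\tilde F_2^*=(1+\tilde\xi)\tilde F_{Y+}-\tilde\xi\tilde F_1$, where $\tilde\xi=\tilde\kappa/(1-\tilde\kappa)$.

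We restrict to the event $(m_0/m,n_0/n)\in\mathcal B$, whose complement has exponentially small probability. The density $f$ is bounded, so Lemma 1(b) gives

$$\|\tilde F_1-T_0\|+\|\tilde F_{Y+}-G_0\|=O(N^{-1}\log^{3/2}N).$$

Integration by parts in $p$ gives

$$E(m_0-mp\mid\text{data})=-E\big[\partial_p\{p(1-p)\pi\}/\pi\mid\text{data}\big],$$

which is bounded in mean square. The same holds for $n_0-np_Y$.

Expand the smooth function $\xi(p,p_Y)$ about $(m_0/m,n_0/n)$. By the last display, the posterior mean of the linear term is $O(N^{-1})$ in root mean square. The same is true of the quadratic remainder, by the binomial fourth moment. Thus $\|\xi_0-\tilde\xi\|=O(N^{-1})$.

Since $T_2$ takes values in $[0,1]$, clipping does not increase the distance to it. We conclude that

$$\|\tilde F_2^\circ-T_2\|^2=O(N^{-2}\log^3N).$$

By the analogue of (10), this bounds the prior mean of $R_2(\tilde F_2^\circ)-R_2(T)$ for every $T$. Some parameter value has a difference no larger than the mean, which proves the theorem. ∎
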